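\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\fb}{\operatorname{fb}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Finite lotteries in Markov games with one-side stopping without the Isaacs condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider zero-sum continuous-time Markov games with one-side stopping, a finite horizon, and finitely many states and controls. The players observe the state but not each other's controls. Under the Isaacs condition such a game has a value in pure strategies. We drop this condition and let a player draw, once and in private, one of $K$ pure strategies. We prove that the gap between the upper and lower values is at least $c/K$ if the Isaacs condition fails in a nondegenerate way at an initial position outside the stopping set. This order is sharp: in every game the gap is $O(1/K)$ for strategies with memory and at most $K^{-1+o(1)}$ for feedback strategies. For a two-state game we compute the gap exactly for every even $K$. A three-state game shows that nondegeneracy cannot be omitted, and that memory can give a superpolynomial advantage over feedback.

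\medskip\noindent\textbf{MSC:} 91A05, 91A15, 91A25, 60G40, 60J27.
\end{abstract}

\section{Introduction}

The existence of a value in a continuous-time Markov game is usually obtained in one of two ways. One may impose the Isaacs condition and work with pure strategies. This is the approach of Averboukh~\cite{Av}, who studied games where both players control the transition rates and one of them can also stop. He showed that the value solves the Zachrisson equation~\cite{Za} with unilateral constraints and that feedback strategies suffice. Alternatively, one may relax the controls, which amounts to a new randomization at every instant. In this setting Guo and Zheng~\cite{GZ} extended the results of~\cite{Av} to countably many states and unbounded rates. For the interpretation of continuous mixing, and its relation to games with short stages, see~\cite{Si,So}. Our question is how much of the pure strategy theorem of~\cite{Av} survives without the Isaacs condition, if only a finite amount of randomness is available.

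The chain $X$ has states $\mathcal{S}=\{1,\ldots,d\}$ and Kolmogorov matrix $Q(t,u,v)$, where $t\in[0,T]$ and the controls $u\in U$, $v\in V$ range over finite sets. The first player chooses $u$ and a stopping time $\tau$ to minimize the expectation of
\begin{equation}\label{payoff}
g(\tau,X(\tau))+\int_{t_0}^{\tau}h(t,X(t),u(t),v(t))\,dt,
\end{equation}
and the second player chooses $v$ to maximize it. As in~\cite{Av}, strategies depend on the trajectory of the chain only. We allow a player to use a lottery over $K$ pure strategies. The opponent knows the lottery but not its outcome.

Our main result is a lower bound $c/K$ for the gap between the resulting upper and lower values. It holds for arbitrary weights, controls with memory and stopping times, under a nondegeneracy condition at an initial position outside the stopping set. When each player has two controls, the condition says that the local matrix game has no pure saddle point and that the exit rate is not a sum of a function of $u$ and a function of $v$. We also prove the matching upper bound $C/K$ for every game. Thus, under this condition, $\log_2(1/\eps)+O(1)$ fair bits per player are necessary and sufficient to reduce the gap to $\eps$. For lotteries over feedback strategies we obtain the same exponent, but a factor $e^{C\sqrt{\ln K}}$ remains between the two bounds.

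The closest earlier results known to us concern discrete games. In a matrix game with bounded entries where the opponent has $n$ pure strategies, sampling $K$ strategies gives the error $O(\sqrt{\ln n/K})$ \cite{Al,LY}; see~\cite{ACLK} for the computation of optimal sparse strategies. In our games the opponent has infinitely many strategies, and the error is nevertheless of order $1/K$. In repeated games with observed actions, such as matching pennies, the required entropy grows linearly with the number of stages~\cite{NO}. Here there is a continuum of stages, but the outcome of the lottery leaks only through the jumps of the chain and their absence. We are not aware of earlier rates for finite lotteries in continuous-time Markov games. The last step of our lower bound adapts the idea of Welch's inequality~\cite{We}. The upper bounds use systematic sampling~\cite{Ma} and random digital nets~\cite{Ni}.

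Section~\ref{sect:prelim} introduces lotteries and their values, and Section~\ref{sect:main} states the results. The lower bound is proved in Section~\ref{sect:lower} and the upper bounds in Section~\ref{sect:upper}. The two examples are analyzed in Section~\ref{sect:examples}.

\section{Preliminaries}\label{sect:prelim}

Throughout, $U$ and $V$ are finite, $Q$ and $h$ are continuous in time, and $g$ is Lipschitz continuous in time. Functions of $(u,v)$ are extended bilinearly to vectors indexed by $U$ and $V$, in particular to the simplices $\mathcal{P}(U)$ and $\mathcal{P}(V)$ of mixed controls. We fix an initial position $(t_0,i_0)$ with $t_0<T$. The letters $c$ and $C$ denote positive constants that depend only on the game and this position. They may change from line to line.

Let $X$ be the canonical process on the c\`adl\`ag paths $[t_0,T]\to\mathcal{S}$ starting at $i_0$, with its natural filtration. Let $N$ be its number of jumps.

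\begin{definition}
A strategy with memory of the first (respectively, second) player is a predictable process with values in $U$ (respectively, $V$). It is a feedback strategy if it is a Borel function of $(t,X(t-))$. A relaxed strategy is a predictable process with values in $\mathcal{P}(U)$ (respectively, $\mathcal{P}(V)$).
\end{definition}

The progressively measurable strategies of~\cite{Av} differ from predictable ones only at the jump instants. This affects neither the law of the chain nor the payoff.

Denote by $\E$ the expectation under the reference law, for which every transition has rate one. Under this law $N$ is a Poisson variable, so
\begin{equation}\label{poisson}
\E a^N\leq e^{Ca},\qquad a\geq 1.
\end{equation}
The law generated by relaxed strategies $\alpha,\beta$ has, on the events up to time $t$, the density
\begin{equation}\label{density}
\begin{split}
L^{\alpha,\beta}(t)={}&\prod_{s\leq t:\,X(s)\neq X(s-)}Q_{X(s-),X(s)}(s,\alpha(s),\beta(s))\\
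&\times\exp\int_{t_0}^t\bigl[Q_{X(s),X(s)}(s,\alpha(s),\beta(s))+d-1\bigr]ds
\end{split}
\end{equation}
with respect to the reference law (see~\cite{Br}). We write $\E^{\alpha,\beta}$ for the corresponding expectation, and $J(\alpha,\tau,\beta)$ for the expectation of~\eqref{payoff}. Stopping times take values in $[t_0,T]$.

\begin{definition}
A $K$-lottery of the first player consists of a probability vector $(w_k)_{k=1}^K$, strategies with memory $\alpha_k$ and stopping times $\tau_k$. A $K$-lottery of the second player consists of a probability vector $(w_k)_{k=1}^K$ and strategies with memory $\beta_k$. Put
\[
\Val_K^+\triangleq\inf_{(w_k,\alpha_k,\tau_k)}\sup_{\beta}\sum_k w_kJ(\alpha_k,\tau_k,\beta),\qquad
\Val_K^-\triangleq\sup_{(w_k,\beta_k)}\inf_{\alpha,\tau}\sum_k w_kJ(\alpha,\tau,\beta_k),
\]
where the responses $\alpha,\beta$ are strategies with memory.
\end{definition}

The values $\Val^\pm_{K,\fb}$ are defined in the same way, except that the lotteries consist of feedback strategies and each $\tau_k$ is the first entrance time of $(t,X(t))$ into a fixed set. For $K=1$ this is the setting of~\cite{Av}. Our results hold whether the stopping sets are closed or, as in~\cite{Av}, have c\`adl\`ag indicators.

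For $y\in\mathbb{R}^d$, set
\[
H_i(t,y)\triangleq\min_{p\in\mathcal{P}(U)}\max_{q\in\mathcal{P}(V)}\Bigl[\sum_{j}Q_{i,j}(t,p,q)y_j+h(t,i,p,q)\Bigr].
\]
The game with control sets $\mathcal{P}(U)$, $\mathcal{P}(V)$ satisfies the Isaacs condition. By~\cite{Av}, its value is the unique function $\varphi$, absolutely continuous in time, with the following properties: $\varphi\leq g$; $\varphi(T,\cdot)=g(T,\cdot)$; and the residual
\[r(t,i)\triangleq\tfrac{d}{dt}\varphi(t,i)+H_i(t,\varphi(t))\]
is nonnegative a.e.\ and vanishes a.e.\ on $\{\varphi<g\}$. We study the losses
\[
\eps_K^+\triangleq\Val_K^+-\varphi(t_0,i_0),\qquad \eps_K^-\triangleq\varphi(t_0,i_0)-\Val_K^-,
\]
and their feedback analogs $\eps^\pm_{K,\fb}\geq\eps_K^\pm$.

The local matrix game
\[
A_{t,i}(u,v)\triangleq\sum_jQ_{i,j}(t,u,v)\varphi(t,j)+h(t,i,u,v)-H_i(t,\varphi(t))
\]
is continuous in $t$ and has value zero. For all relaxed strategies, Dynkin's formula gives
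\begin{equation}\label{dynkin}
\begin{split}
J(\alpha,\tau,\beta)-\varphi(t_0,i_0)=\E^{\alpha,\beta}\Bigl[&(g-\varphi)(\tau,X(\tau))\\
&+\int_{t_0}^\tau\bigl[r(t,X(t))+A_{t,X(t)}(\alpha(t),\beta(t))\bigr]dt\Bigr].
\end{split}
\end{equation}
The terms with $g-\varphi$ and $r$ are nonnegative. They vanish for the stopping time
\[\tau^*\triangleq\min\{t:\varphi(t,X(t))=g(t,X(t))\}.\]

The following form of the chattering lemma allows the responding player to mix.

\begin{lemma}\label{lm:relax}
The result guaranteed by a given lottery does not change if relaxed responses are admitted. In particular, $\eps_K^\pm\geq0$.
\end{lemma}
\begin{proof}
Let $\beta$ be relaxed, and order the set $V$. Divide $[t_0,T]$ into $n$ equal intervals, and let $\eta_1,\ldots,\eta_n$ be independent and uniform on $(0,1)$. On the $l$-th interval, let $\beta^\eta(t)$ be the $\eta_l$-quantile of $\beta(t)$. For each $\eta$ this is a strategy with memory.

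Fix $(\alpha,\tau)$ and a path. For large $n$ the jumps lie in distinct intervals. Then the mean over $\eta$ of the product of rates in~\eqref{density} equals the same product for $\beta$. The time integrals in~\eqref{payoff} and~\eqref{density} have variance $O(1/n)$, and their means are the integrals for $\beta$. Hence the mean over $\eta$ of the density times the payoff converges to the same quantity for $\beta$. It is bounded by $C^{N+1}$. By~\eqref{poisson} and dominated convergence, the mean of $J(\alpha,\tau,\beta^\eta)$ tends to $J(\alpha,\tau,\beta)$. Summing over the lottery proves the claim for the responses of the second player. The argument for the first player is the same.

Finally, let the responding player use a Borel selection of optimal mixed controls in $A_{t,X(t-)}$, together with $\tau^*$ if this is the first player. Then~\eqref{dynkin} gives $\eps_K^\pm\geq0$.
\end{proof}

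\section{Main result}\label{sect:main}

Put $A_t\triangleq A_{t,i_0}$ and $\Gamma_t(u,v)\triangleq Q_{i_0,i_0}(t,u,v)$. For the lower bound we assume that
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\varphi(t_0,i_0)<g(t_0,i_0)$;
\item\label{A2} the matrix game $A_{t_0}$ has a unique pair $(p,q)$ of optimal mixed controls.
\end{enumerate}
Let $U_0,V_0$ be the supports of $p,q$. Denote by $E_U$, $E_V$ the spaces of real vectors with zero sum supported on $U_0$, $V_0$ respectively.

Every matrix game has a strictly complementary optimal pair~\cite{BKS}. So~\ref{A2} gives
\begin{equation}\label{strict}
A_{t_0}(u,q)>0\ \text{ for }u\notin U_0,\qquad A_{t_0}(p,v)<0\ \text{ for }v\notin V_0.
\end{equation}
Moreover, the pairing $A_{t_0}$ on $E_U\times E_V$ is nondegenerate. Indeed, if $z\in E_V$ annihilates $E_U$, then $A_{t_0}(u,z)=A_{t_0}(p,z)=0$ for $u\in U_0$. By~\eqref{strict}, $q+\delta z$ is optimal for small $\delta$, and so $z=0$. The same argument applies to $E_U$. In particular, $|U_0|=|V_0|$.

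\begin{definition}
Let $\widehat A$ and $\widehat\Gamma$ be the matrices of the forms $A_{t_0}$ and $\Gamma_{t_0}$ on $E_U\times E_V$ in some bases. The characteristic numbers of the initial position are the complex roots $\kappa$ of $\det(\widehat\Gamma-\kappa\widehat A)=0$. If $p$ and $q$ are pure, there are no characteristic numbers.
\end{definition}

\begin{theorem}\label{th:lower}
Assume \ref{A1} and \ref{A2}. If some characteristic number has positive real part, then $\eps_K^+\geq c/K$ for all $K\geq1$. If some characteristic number has negative real part, then $\eps_K^-\geq c/K$ for all $K\geq1$.
\end{theorem}

The next theorem requires neither \ref{A1} nor \ref{A2}.

\begin{theorem}\label{th:upper}
For all $K\geq2$,
\[
\eps_K^\pm\leq\frac{C}{K},\qquad \eps^\pm_{K,\fb}\leq\frac{e^{C\sqrt{\ln K}}}{K}.
\]
These bounds are attained by uniform lotteries in which the stopping time is not randomized.
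\end{theorem}

\begin{corollary}\label{cor}
Assume \ref{A1}, \ref{A2}, and that some characteristic number lies off the imaginary axis. Then
\[
\frac cK\leq\Val_K^+-\Val_K^-\leq\frac CK,\qquad \Val^+_{K,\fb}-\Val^-_{K,\fb}=K^{-1+o(1)}.
\]
\end{corollary}

The matrices satisfying \ref{A2} form an open dense set~\cite{BKS}. If such a matrix has no pure saddle point, the sum $\operatorname{tr}(\widehat A^{-1}\widehat\Gamma)$ of the characteristic numbers is a nonzero linear function of $\Gamma_{t_0}$. So the last two assumptions of the corollary are generic among pairs of matrices $(A_{t_0},\Gamma_{t_0})$ such that $A_{t_0}$ has no pure saddle point. For $|U|=|V|=2$ they hold exactly when $A_{t_0}$ has no pure saddle point and $\Gamma_{t_0}$ is not of the form $a(u)+b(v)$.

The last theorem shows that neither the sign conditions in Theorem~\ref{th:lower} nor the spectral condition in Corollary~\ref{cor} can be removed.

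\begin{theorem}\label{th:examples}
Let $U=V=\{-1,1\}$, $t_0=0$, $T=1$ and $K\geq2$.
\begin{enumerate}[label=(\roman*)]
\item Let the chain start in state $1$ and jump to the absorbing state $2$ at rate $1+uv$. Let $h=0$, $g(t,1)=1$, $g(t,2)=0$. Then \ref{A1} and \ref{A2} hold, the only characteristic number is positive, $\eps_K^-=\eps^-_{K,\fb}=0$, and, for even $K$,
\[
\Val_K^+=\Val^+_{K,\fb}=\frac1K+\Bigl(1-\frac1K\Bigr)e^{-K/(K-1)}.
\]
\item Let the states be $0,1,-1$. The chain starts at $0$, jumps from $0$ to $u$ at rate one, and returns from $\pm1$ to $0$ at rate one. Let $h=uv$ in state $0$ and $h=0$ elsewhere, and let $g(t,i)=1-t$. Then \ref{A1} and \ref{A2} hold, the only characteristic number is zero, and, with $b=\lfloor\log_2K\rfloor$,
\[
\frac1{e\,(2b+3)!}\leq\eps_K^+\leq\frac1{(2b)!},\qquad \eps^+_{K,\fb}\geq\frac1{16eK^2}.
\]
\end{enumerate}
\end{theorem}

\section{Responses to a lottery}\label{sect:lower}

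In this section we prove Theorem~\ref{th:lower}. The responding player draws an independent copy of the opponent's lottery and slightly tilts the optimal mixed control according to that copy. The gain turns out to be a sum of squares, and the event that the two draws coincide makes it at least $c/K$.

Assume that some characteristic number has positive real part. We choose $t_1\in(t_0,T)$ so close to $t_0$ that the following facts hold on $[t_0,t_1]$.

First, $g(t,i_0)-\varphi(t,i_0)\geq c$.

Second, the pairing $A_t$ on $E_U\times E_V$ remains nondegenerate. Hence there are continuous $p(t)\in p+E_U$ and $q(t)\in q+E_V$ that annihilate $E_V$ and $E_U$ respectively. By continuity and~\eqref{strict}, they are optimal in $A_t$, their coordinates on $U_0$ and $V_0$ are at least $c$, and
\begin{equation}\label{strict_t}
A_t(u,q(t))\geq c\,\ind\{u\notin U_0\},\qquad u\in U.
\end{equation}
The map $z\mapsto A_t(\cdot,z)$ is a bijection of $E_V$ onto the functions on $U_0$ with zero $p(t)$-mean, and its inverse is bounded uniformly in $t$.

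Third, by continuity of the roots of a polynomial and measurable selection, there are bounded Borel functions $\kappa(t)\in\mathbb{C}$ and $z(t)\in E_V\otimes\mathbb{C}$ such that $z(t)$ is a unit vector,
\[
\Re\kappa(t)\geq c,\qquad \Gamma_t(y,z(t))=\kappa(t)A_t(y,z(t))\ \text{ for all }y\in E_U.
\]
Put $x(t,u)\triangleq A_t(u,z(t))$ for $u\in U$, and $\chi(t)\triangleq\Gamma_t(p(t),z(t))$. Since $A_t(p(t),z(t))=0$, we have
\begin{equation}\label{eigen}
\Gamma_t(u,z(t))=\kappa(t)x(t,u)+\chi(t),\qquad u\in U_0.
\end{equation}
By nondegeneracy, $m(t)\triangleq\sum_up_u(t)|x(t,u)|^2\geq c$.

Now fix a $K$-lottery $(w_k,\alpha_k,\tau_k)$ and put
\[
\eps\triangleq\sup_\beta\sum_kw_kJ(\alpha_k,\tau_k,\beta)-\varphi(t_0,i_0).
\]
Let $u_k(t)$ and $\sigma_k$ be the values of $\alpha_k(t)$ and $\tau_k$ on the constant path. For $t\in[t_0,t_1]$, set
\[
x_k(t)\triangleq x(t,u_k(t)),\qquad S_k(t)\triangleq\ind\{t<\sigma_k\}\exp\int_{t_0}^t\Gamma_s(u_k(s),q(s))\,ds.
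\]
The function $S_k$ is nonincreasing, and $c\leq S_k(t)\leq1$ for $t<\sigma_k$. Let $\ell_k$ be the Lebesgue measure of the set of $t\in[t_0,t_1]$ with $t<\sigma_k$ and $u_k(t)\notin U_0$.

\begin{lemma}\label{lm:test}
We have
\begin{equation}\label{offsupport}
\sum_kw_k\bigl(\ell_k+\ind\{\sigma_k\leq t_1\}\bigr)\leq C\eps.
\end{equation}
Moreover, if $\zeta:[t_0,t_1]\to E_V$ is Borel and $q(t)+\zeta(t)\in\mathcal{P}(V)$ for all $t$, then
\begin{equation}\label{test}
\eps\geq\sum_kw_k\int_{t_0}^{t_1}S_k(t)\exp\Bigl(\int_{t_0}^t\Gamma_s(u_k(s),\zeta(s))\,ds\Bigr)A_t(u_k(t),\zeta(t))\,dt.
\end{equation}
\end{lemma}
\begin{proof}
Let the second player use $q(t)+\zeta(t)$ until the first jump or the time $t_1$, whichever comes first, and an optimal mixed control of the local game afterwards. By Lemma~\ref{lm:relax}, the weighted sum over $k$ of~\eqref{dynkin} is at most $\eps$. Under $(\alpha_k,\tau_k)$, the probability that neither a jump nor a stop has occurred by time $t$ is the product of $S_k(t)$ and the exponential in~\eqref{test}. Split $A_t(u_k,q+\zeta)$ into $A_t(u_k,q)+A_t(u_k,\zeta)$. The second summand yields the right-hand side of~\eqref{test}, and all other terms are nonnegative.

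Now take $\zeta=0$. By~\eqref{strict_t}, the term $A_t(u_k,q)$ contributes at least $c\ell_k$. If $\sigma_k\leq t_1$, then with probability at least $c$ the game stops at $(\sigma_k,i_0)$, where $g-\varphi\geq c$. This proves~\eqref{offsupport}.
\end{proof}

\begin{lemma}\label{lm:mass}
Put $b_k\triangleq w_k\ind\{\sigma_k>t_1\}\int_{t_0}^{t_1}|x_k(t)|^2dt$. There is $\eps_0>0$, independent of $K$ and of the lottery, such that $\eps\leq\eps_0$ implies $\sum_kb_k\geq c$.
\end{lemma}
\begin{proof}
Define the bounded function $\zeta_0(t)\in E_V$ by the equations
\[A_t(u,\zeta_0(t))=m(t)-|x(t,u)|^2,\qquad u\in U_0.\]
Apply~\eqref{test} to $\zeta=\delta\zeta_0$ with small $\delta>0$. The exponential equals $1+O(\delta)$. Using~\eqref{offsupport} for the times when $u_k\notin U_0$ and for the indices with $\sigma_k\leq t_1$, we obtain
\[
\eps\geq\delta\Bigl(c-\sum_kb_k-C\eps\Bigr)-C\delta^2.
\]
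Thus $\sum_kb_k\geq c-C\delta-C\eps-\eps/\delta$. It remains to choose first $\delta$ and then $\eps_0$ small enough.
\end{proof}

Let $B\triangleq\sup_{t,u}|x(t,u)\chi(t)|$. With a bar denoting complex conjugation, define
\begin{gather*}
Z_{jk}(t)\triangleq\int_{t_0}^t\kappa(s)\bar x_j(s)x_k(s)\,ds,\qquad
W_{jk}(t)\triangleq w_jw_kS_j(t)S_k(t)e^{-B(t-t_0)},\\
D(s,t)\triangleq e^{-B(t-t_0)}\Bigl|\sum_kw_kS_k(t)x_k(s)\bar x_k(t)\Bigr|^2,\qquad
\mathcal{D}\triangleq\int_{t_0}^{t_1}\!\int_{t_0}^tD(s,t)\,ds\,dt,\\
\Phi(t)\triangleq\sum_{j,k}W_{jk}(t)|Z_{jk}(t)|^2.
\end{gather*}
In the next expression the sums over $j$ and over $k$ factor under the integral and are conjugate to each other. Therefore
\begin{equation}\label{square}
\Psi(t)\triangleq\sum_{j,k}W_{jk}(t)Z_{jk}(t)x_j(t)\bar x_k(t)=\int_{t_0}^t\kappa(s)D(s,t)\,ds.
\end{equation}

\begin{lemma}\label{lm:Phi}
For all $t\in[t_0,t_1]$, one has $\Phi(t)\leq C\mathcal{D}$.
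\end{lemma}
\begin{proof}
The function $W_{jk}$ is nonincreasing. The function $|Z_{jk}|^2$ is nonnegative, absolutely continuous and zero at $t_0$. So integration by parts gives
\[
W_{jk}(t)|Z_{jk}(t)|^2\leq\int_{t_0}^tW_{jk}(s)\frac{d}{ds}|Z_{jk}(s)|^2\,ds.
\]
Summing over $j,k$, we get $\Phi(t)\leq2\int_{t_0}^t\Re(\bar\kappa(s)\Psi(s))\,ds$. By~\eqref{square}, this is at most $C\mathcal{D}$.
\end{proof}

\begin{lemma}\label{lm:copy}
One has $\mathcal{D}\leq C\eps$.
\end{lemma}
\begin{proof}
Let $\delta\in(0,1]$ be small. Given an index $j$, a complex number $\theta$ with $|\theta|=1$, and $\sigma\in[t_0,t_1]\cup\{\infty\}$, apply~\eqref{test} to
\[
\zeta(t)=\delta\Re\bigl(\theta\bar x_j(t)z(t)\bigr)\ind\{t<\sigma\}.
\]
Put $M_j(t)\triangleq\int_{t_0}^t\bar x_j(s)\chi(s)\,ds$. By~\eqref{eigen}, for $t<\min(\sigma,\sigma_k)$,
\[
\int_{t_0}^t\Gamma_s(u_k(s),\zeta(s))\,ds=\delta\Re\bigl(\theta Z_{jk}(t)+\theta M_j(t)\bigr)+O(\ell_k).
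\]
By~\eqref{offsupport}, the last term changes the right-hand side of~\eqref{test} by at most $C\eps$. Hence
\begin{equation}\label{before}
C\eps\geq\delta\sum_kw_k\int_{t_0}^{t_1}S_k\,\ind\{t<\sigma\}\,e^{\delta\Re(\theta Z_{jk}+\theta M_j)}\Re(\theta\bar x_jx_k)\,dt.
\end{equation}

We now average this inequality. Choose $j$ with probability $w_j$ and, independently, $\theta$ uniformly on the unit circle. Given $j$ and $\theta$, choose $\sigma$ so that, for $t\in[t_0,t_1]$, the probability of $\{\sigma>t\}$ equals
\[
S_j(t)\exp\bigl(-B(t-t_0)-\delta\Re(\theta M_j(t))\bigr).
\]
This is possible: by the choice of $B$, this function is nonincreasing, right-continuous and at most one. The factor containing $M_j$ cancels, and~\eqref{before} becomes
\[
C\eps\geq\delta\sum_{j,k}\int_{t_0}^{t_1}W_{jk}\,\E_\theta\bigl[e^{\delta\Re(\theta Z_{jk})}\Re(\theta\bar x_jx_k)\bigr]dt.
\]
Expand the exponential as $1+\delta\Re(\theta Z_{jk})+O(\delta^2|Z_{jk}|^2)$. For complex $a,a'$ we have $\E_\theta\Re(\theta a)=0$ and $\E_\theta[\Re(\theta a)\Re(\theta a')]=\frac12\Re(a\overline{a'})$. Thus
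\[
C\eps\geq\frac{\delta^2}2\int_{t_0}^{t_1}\Re\Psi(t)\,dt-C\delta^3\int_{t_0}^{t_1}\Phi(t)\,dt\geq(c\delta^2-C\delta^3)\mathcal{D}.
\]
The last step uses~\eqref{square}, the inequality $\Re\kappa\geq c$ and Lemma~\ref{lm:Phi}. A sufficiently small constant $\delta$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
If $\eps>\eps_0$, then $\eps\geq\eps_0/K$. Otherwise, we keep only the terms with $j=k$ in $\Phi(t_1)$. Since $\Re Z_{kk}(t_1)\geq c\int_{t_0}^{t_1}|x_k|^2dt$, Lemmas~\ref{lm:mass}--\ref{lm:copy} and the Cauchy--Schwarz inequality give
\[
C\eps\geq\Phi(t_1)\geq c\sum_kb_k^2\geq\frac cK\Bigl(\sum_kb_k\Bigr)^2\geq\frac cK.
\]
This proves the first statement.

Against a lottery of the second player, let the first player always stop at $\tau^*$. By~\eqref{dynkin}, $\varphi(t_0,i_0)-J$ is then the expected integral of $-A$ up to $\tau^*$. On the constant path $\tau^*>t_1$. So Lemma~\ref{lm:test}, and with it the whole argument, holds with the players interchanged, with $\sigma_k=\infty$, and with $(A_t,\Gamma_t)$ replaced by $(-A_t^{\top},\Gamma_t^{\top})$. This replacement changes the sign of each characteristic number, which gives the second statement.
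\end{proof}

\section{Suboptimal lotteries}\label{sect:upper}

We describe the construction for the first player. All weights are $1/K$ and all stopping times are $\tau^*$. On $\mathbb{R}^K$ we use the inner product $\langle y,y'\rangle\triangleq\frac1K\sum_ky_ky'_k$ and its norm $\|\cdot\|$. Products and exponentials of vectors are taken coordinatewise.

Divide $(t_0,T]$ into cells $(s_l,s_{l+1}]$ of equal length $\Delta\leq1/K$, so short that the entries of $A_{t,i}$ vary by at most $1/K$ on each cell. Rounding an optimal mixed control, we find $p^{l,i}\in\mathcal{P}(U)$ whose coordinates are multiples of $1/K$ and such that
\begin{equation}\label{rounded}
A_{t,i}(p^{l,i},v)\leq C/K,\qquad t\in(s_l,s_{l+1}],\ v\in V.
\end{equation}
Call $[a,a')\subset[0,1)$ a grid interval if its endpoints are multiples of $1/K$. Partition $[0,1)$ into grid intervals $I_u^{l,i}$, $u\in U$, of lengths $p^{l,i}_u$.

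A scheme is a random vector $\xi\in[0,1)^K$ with finitely many values. We realize it as a step function $\xi(\theta)$ of a uniformly distributed $\theta\in(0,1]$. To each cell we assign a scheme, which may depend on the path up to $s_l$. The strategies are defined by the rule
\begin{equation}\label{rule}
\alpha_k(t)=u\quad\text{if }t=s_l+\theta\Delta\text{ and }\xi_k(\theta)\in I_u^{l,X(t-)}.
\end{equation}
Thus each $\alpha_k$ is pure, and the passage of time replaces the randomness of the scheme. If the same scheme is always used, the $\alpha_k$ are feedback strategies.

For a grid interval $I$, put $f_I(\theta)\triangleq(\ind\{\xi_k(\theta)\in I\}-|I|)_{k=1}^K$. We require of each scheme that
\begin{equation}\label{bessel}
\int_0^1\langle y,f_I(\theta)\rangle^2\,d\theta\leq\frac{\|y\|^2}K\quad\text{for all }y\in\mathbb{R}^K\text{ and all grid intervals }I.
\end{equation}
Write $f_{l,u}$ for the function $f_I$ of the $l$-th cell with $I=I_u^{l,X(s_l)}$. Given a response $\beta$, let $\Pi_l\in\mathbb{R}^K$ be the vector whose $k$-th coordinate is the product of the jump rates in $L^{\alpha_k,\beta}(s_l)$.

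\begin{proposition}\label{prop:reduction}
If all the schemes satisfy~\eqref{bessel}, then, for every $\beta$,
\[
\frac1K\sum_kJ(\alpha_k,\tau^*,\beta)-\varphi(t_0,i_0)\leq\frac CK+C\max_{l,u}\E\int_0^1|\langle\Pi_l,f_{l,u}(\theta)\rangle|\,d\theta.
\]
\end{proposition}
\begin{proof}
For $t$ in the $l$-th cell, put $p(t)\triangleq p^{l,X(t-)}$ and $F_u(t)\triangleq(\ind\{\alpha_k(t)=u\}-p_u(t))_k$. Let $L(t)\triangleq(L^{\alpha_k,\beta}(t))_k$. We have
\[A(\alpha_k,\beta)=A(p,\beta)+\sum_u(F_u)_k\,A(u,\beta).\]
As functions of the path, $\beta$ and $\tau^*$ do not depend on $k$. So, by~\eqref{dynkin} and~\eqref{rounded}, the quantity to be estimated is at most
\begin{equation}\label{LF}
\frac CK+C\sum_u\E\int_{t_0}^T|\langle L(t),F_u(t)\rangle|\,dt.
\end{equation}

Fix a path. The coordinates of $L(t)$ and $\Pi_l$ are at most $C^{N+1}$. Hence the cells containing a jump contribute at most $C^{N+1}N\Delta$ to the integral.

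On a cell without jumps, $F_u(s_l+\theta\Delta)=f_{l,u}(\theta)$ and $L(t)=\lambda(t)\Pi_le^{Y(t)}$. Here the scalar $\lambda(t)\leq C$ is the exponential in~\eqref{density} for the pair $(p,\beta)$, and
\[
Y(t)\triangleq\sum_u\int_{t_0}^tQ_{X(s),X(s)}(s,u,\beta(s))F_u(s)\,ds.
\]
If $\|y\|=1$, then~\eqref{bessel}, applied on the cells without jumps, gives
\[
|\langle y,Y(t)\rangle|\leq C\sum_u\int_{t_0}^T|\langle y,F_u(s)\rangle|\,ds\leq C(K^{-1/2}+N\Delta).
\]
The coordinates of $Y$ are bounded, and so $\|e^{Y(t)}-1\|\leq C(1+N)K^{-1/2}$. Now write
\[
\Pi_le^{Y(t)}=\Pi_l+\Pi_l\bigl(e^{Y(s_l)}-1\bigr)+\Pi_l\bigl(e^{Y(t)}-e^{Y(s_l)}\bigr).
\]
The second vector is constant on the cell and has norm at most $C^{N+1}K^{-1/2}$. By a second use of~\eqref{bessel}, the absolute value of its inner product with $F_u(t)$ has mean at most $C^{N+1}/K$ over the cell. The coordinates of the third vector are at most $C^{N+1}\Delta$ in absolute value. We substitute these estimates into~\eqref{LF}, sum over the cells and apply~\eqref{poisson}.
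\end{proof}

For feedback strategies we use the following scheme. Let $K=2^b$, and identify the indices $k$ with the vectors of $\mathbb{F}_2^b$. Choose a $b\times b$ matrix $G$ and a vector $\eta$ over $\mathbb{F}_2$ uniformly and independently. Let $\xi_k$ be the binary fraction whose $b$ digits are the coordinates of $Gk+\eta$. We call this the affine scheme. The $\xi_k$ are pairwise independent and uniform on the multiples of $1/K$ in $[0,1)$. Hence~\eqref{bessel} holds.

\begin{lemma}\label{lm:net}
Let $\xi^1,\ldots,\xi^m$ be independent copies of the affine scheme. For grid intervals $I_1,\ldots,I_m$, put
\[
R(I_1,\ldots,I_m)\triangleq\frac1K\#\{k:\xi_k^1\in I_1,\ldots,\xi^m_k\in I_m\}-|I_1|\cdots|I_m|.
\]
For every $\delta\in(0,1]$, the mean of $|R|$ is at most $2(4/\delta)^mK^{\delta-1}$.
\end{lemma}
\begin{proof}
First let the intervals be dyadic, with $|I_1|\cdots|I_m|=2^{-n}$. Then we are counting the solutions of $n$ uniformly random affine equations in $b$ unknowns over $\mathbb{F}_2$. If their linear parts are independent, then $R=0$. By the union bound over the nontrivial linear combinations, this fails with probability at most $2^n/K$. Given the linear parts, the mean proportion of solutions is $2^{-n}$, so the conditional mean of $|R|$ is at most $2\cdot2^{-n}$. Thus the mean of $|R|$ is at most
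\[
2\min(2^{-n},1/K)\leq2\cdot2^{-\delta n}K^{\delta-1}.
\]
Every grid interval is a disjoint union of dyadic grid intervals, at most two of each length. Since $R$ is additive in each argument, it remains to note that $2\sum_{n\geq0}2^{-\delta n}\leq4/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We begin with strategies with memory and define the schemes cell by cell. At time $s_l$, call two indices equivalent if their strategies chose the same controls at all jump instants up to $s_l$. This relation is a function of the path up to $s_l$. It has at most $|U|^N$ classes, and $\Pi_l$ is constant on each class, whatever $\beta$ is.

Independently for each class $\mathcal{K}$, choose a uniform bijection $\pi:\mathcal{K}\to\{0,\ldots,|\mathcal{K}|-1\}$ and an independent uniform $\eta\in\{0,\frac1K,\ldots,\frac{K-1}K\}$. Put
\[\xi_k=\frac{\pi(k)+\eta}{|\mathcal{K}|},\qquad k\in\mathcal{K}.\]
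Each $\xi_k$ is uniform on the multiples of $1/(K|\mathcal{K}|)$ in $[0,1)$, so $f_I$ has mean zero. The points of a class are equally spaced, so
\begin{equation}\label{balance}
\Bigl|\sum_{k\in\mathcal{K}}(f_I(\theta))_k\Bigr|\leq1.
\end{equation}
The covariance matrix of $f_I$ is block diagonal. Each block is invariant under permutations, and its diagonal entries are at most $1/4$. By~\eqref{balance}, its eigenvalue on the constant vectors is at most one. If $|\mathcal{K}|\geq2$, its other eigenvalue is at most the trace divided by $|\mathcal{K}|-1$, hence at most $1/2$. This proves~\eqref{bessel}. Moreover, \eqref{balance} gives $|\langle\Pi_l,f_{l,u}(\theta)\rangle|\leq C^N|U|^N/K$. Proposition~\ref{prop:reduction} and~\eqref{poisson} now yield $\eps_K^+\leq C/K$.

For feedback strategies we may assume that $K=2^b$, decreasing $K$ by a factor of at most two. Use the affine scheme on every cell, and consider the expectation in Proposition~\ref{prop:reduction}. Under the reference law, given $N$, the jump times are the order statistics of independent uniform variables, and they are independent of the sequence of visited states. So the paths with two jumps in one cell contribute at most $C\Delta\,\E[N^2C^N]\leq C/K$.

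For the other paths, condition on the visited states and on the cells containing the jumps. Suppose that $m\leq N$ jumps occur up to $s_l$. Their relative positions $\theta_1,\ldots,\theta_m$ within their cells are independent and uniform. By~\eqref{rule}, $\Pi_l$ is a linear combination of $|U|^m$ vectors of the form
\[
y=\bigl(\ind\{\xi_k(\theta_1)\in I_1,\ldots,\xi_k(\theta_m)\in I_m\}\bigr)_k.
\]
The intervals are fixed by the conditioning. The coefficients depend on the path and on $\beta$, but they are at most $C^m$. For such a vector and an independent uniform $\theta$,
\[
\langle y,f_I(\theta)\rangle=R(I_1,\ldots,I_m,I)-|I|\,R(I_1,\ldots,I_m),
\]
where the last term is zero if $m=0$. By Lemma~\ref{lm:net} and~\eqref{poisson}, these paths contribute at most
\[
K^{\delta-1}\,\E(C/\delta)^{N+1}\leq K^{\delta-1}e^{C/\delta}.
\]
The choice $\delta=b^{-1/2}$ gives the bound for $\eps^+_{K,\fb}$.

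If a c\`adl\`ag stopping rule is required, enlarge the set $\{\varphi=g\}$, in each state, to a finite union of intervals $[a,a')$ and $[a,T]$ on which $g-\varphi\leq1/K$. The entrance time of this set does not exceed $\tau^*$. So the term with $r$ in~\eqref{dynkin} still vanishes, and the estimates increase by at most $1/K$.

Finally, consider the second player. For every response $(\alpha,\tau)$, formula~\eqref{dynkin} bounds $\varphi(t_0,i_0)-J(\alpha,\tau,\beta_k)$ above by the expected integral of $-A$ up to $\tau$. Neither $\alpha$ nor $\tau$ depends on $k$. Hence~\eqref{LF} and all subsequent estimates hold with the players interchanged.
\end{proof}

\section{Examples}\label{sect:examples}

The first proof uses the linear programming method for energies of spherical codes; see~\cite{CK}.

\begin{proof}[Proof of Theorem~\ref{th:examples}(i)]
Here $\varphi(t,1)=e^{t-1}$, $\varphi(t,2)=0$, $A_0=-uv/e$ and $\Gamma_0=-1-uv$. So \ref{A1} and \ref{A2} hold, and the characteristic number is $e$. Stopping before time $1$ never helps, and only the controls before the jump matter. Thus the strategies reduce to functions $u(\cdot),v(\cdot)$ of time, and
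\[J=\exp\Bigl(-1-\int_0^1uv\,dt\Bigr).\]
By choosing $v\equiv1$ or $v\equiv-1$ with equal probabilities, the second player obtains $e^{-1}\cosh\int_0^1u\,dt\geq e^{-1}$. Hence $\eps_K^-=\eps^-_{K,\fb}=0$.

Put $a\triangleq-1/(K-1)$ and $\Lambda\triangleq\frac1Ke+(1-\frac1K)e^a$. We must show that both upper values equal $\Lambda/e$. Against a lottery $(w_k,u_k)$, consider the responses $v=-u_j$, taken with probabilities $w_j$. Put $y_{jk}\triangleq\int_0^1u_ju_k\,dt$. Then $y_{kk}=1$ and $\sum w_jw_ky_{jk}\geq0$. Let $\ell$ be the tangent line to $e^y$ at $a$. Since $\ell$ is increasing and lies below $e^y$,
\[
\sum_{j,k}w_jw_ke^{y_{jk}}\geq\ell(0)+(e-\ell(1))\sum_kw_k^2\geq\ell(0)+\frac{e-\ell(1)}K=\Lambda.
\]
The last equality holds because $\frac1K+(1-\frac1K)a=0$. So $\Val_K^+\geq\Lambda/e$.

Conversely, let $K$ be even. Take equal weights, and let $(u_k(t))_k$ spend equal time at each sign vector with zero sum. The Gram matrix of the functions $u_k$ has off-diagonal entries $a$ and largest eigenvalue $K/(K-1)$. Hence, for every $v$, the numbers $y_k\triangleq-\int_0^1u_kv\,dt$ satisfy
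\[
y_k\leq1,\qquad\sum_ky_k=0,\qquad\sum_ky_k^2\leq\frac K{K-1}.
\]
Let $P$ be the quadratic polynomial that touches $e^y$ at $a$ and meets it at $1$. Its leading coefficient is positive. By Hermite's remainder formula, $e^y-P(y)$ has the sign of $(y-a)^2(y-1)$, so $e^y\leq P(y)$ for $y\leq1$. The vector $(1,a,\ldots,a)$ has zero sum, and the sum of its squares is $K/(K-1)$. Therefore
\[
\frac1K\sum_ke^{y_k}\leq\frac1K\sum_kP(y_k)\leq\frac{P(1)+(K-1)P(a)}K=\Lambda.
\]
This gives $\Val^+_{K,\fb}\leq\Lambda/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:examples}(ii)]
Here $\varphi=0$, $A_0=uv$ and $\Gamma_0=-1$. So \ref{A1} and \ref{A2} hold, and the characteristic number is zero. Since $|h|\leq1$, stopping before time $1$ never helps.

The second player does not affect the chain. The jump times form a Poisson process of rate one, independent of the outcome $k$ of the lottery. Given the path before $t$, the law of $k$ is $w$ conditioned on agreement with the destinations of the earlier jumps from $0$. Let $\mu(t)$ be the mean of $\alpha_k(t)$ under this law. The best response is the sign of $\mu(t)$. Hence the loss of the lottery is the expectation of
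\begin{equation}\label{loss}
\int_0^1\ind\{X(t-)=0\}|\mu(t)|\,dt.
\end{equation}

For the upper bound, draw $b$ independent fair signs and use the $j$-th sign during the $j$-th visit to $0$. After the $b$-th visit use $u=1$. Then~\eqref{loss} vanishes unless $N\geq2b$, and this event has probability at most $1/(2b)!$.

For the lower bound, note that the jumps from $0$ have intensity $\ind\{X(t-)=0\}$. So the loss equals the expected sum of $|\mu|$ over these jumps. Put $n=b+2$, so that $2^n\geq2K$. Condition on all jump times, and suppose that $N\geq2n-1$. The destinations $a_1,\ldots,a_n$ of the first $n$ jumps from $0$ are then functions of $k$. Their joint law has at most $K$ atoms, and so its total variation distance from the uniform law on $\{-1,1\}^n$ is at least $1/2$.

The value $\mu_j$ of $\mu$ at the $j$-th of these jumps is the conditional mean of $a_j$ given $a_1,\ldots,a_{j-1}$. Coupling the $a_j$ with fair signs one at a time, we see that the same distance is at most half the mean of $\sum_{j\leq n}|\mu_j|$. This mean is therefore at least one. So the loss is at least the probability that $N=2n-1$, which equals $1/(e\,(2b+3)!)$.

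Finally, consider a feedback lottery. Let $u_k(t)$ be its controls in state $0$, and put $M(s,t)\triangleq\sum_kw_ku_k(s)u_k(t)$. Keep in~\eqref{loss} only the second visit to $0$. The event that there are exactly two jumps before $t$, at times $s<s'$, has density $e^{-t}$. Integrating over $s'$, we find that the loss is at least
\[
\iint_{s<t}(t-s)e^{-t}\sum_{a=\pm1}\Bigl|\sum_kw_k\ind\{u_k(s)=a\}u_k(t)\Bigr|\,ds\,dt\geq\frac1e\iint_{s<t}(t-s)|M(s,t)|\,ds\,dt.
\]
Since $|M|\leq1$,
\[
\iint_{[0,1]^2}|M|\geq\iint_{[0,1]^2}M^2=\sum_{j,k}w_jw_k\Bigl(\int_0^1u_ju_k\,dt\Bigr)^2\geq\sum_kw_k^2\geq\frac1K.
\]
The strip $|t-s|\leq1/(4K)$ has area at most $1/(2K)$. By symmetry, the integral of $|M|$ over $\{t-s>1/(4K)\}$ is at least $1/(4K)$. Hence the loss is at least $1/(16eK^2)$.
\end{proof}

\end{document}
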